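# Identifying Policy Counterfactuals from Forecast Revisions under Uncorrelated News

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what forecast revisions reveal about a determinate linear rational expectations economy. All variables and their forecasts are observed, each equation has its own disturbance, and news about different disturbances is uncorrelated. The coefficients, lag lengths and time profiles of news are unknown, and there are no external instruments. Under a relevance condition on expectational errors, we prove two global identification theorems. First, suppose each equation has at most one lead and each disturbance is driven by at least two shocks with generic profiles. Then the covariance of forecast revisions identifies every structural equation, up to order and scalar filters, among models with no more leads in total. With four shocks per disturbance this holds among all models with at most one lead per equation. Second, if every disturbance receives separate news at every horizon, and no two term structures of news variances are eventually proportional up to a shift, the equations are identified with no bound on leads and no genericity. Once the policy equation is labeled, either result identifies the span of the policy shocks, the effects of every linear policy rule, and optimal policy under commitment. In a finite-order version of the first setting, a plug-in target criterion has regret $O_p(1/T)$ at almost every parameter.

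## 1 Introduction

A central bank that chooses policy from time-series evidence faces two identification problems. The reduced form of a VAR does not say which combinations of innovations are policy shocks. And the responses to a few policy shocks do not say how a forward-looking private sector would react to a different announcement or rule (Lucas, 1976).

Kitagawa and Martinalli (2026), henceforth KM, develop a statistical decision theory that accommodates both problems. They allow the structural rotation to be set-identified, and they restrict the policymaker to announcements that the available shocks can enforce. They leave open when their conditional forecasts are counterfactuals of a structural model. They also prove that their loss depends on the rotation only through the *span* of the policy shocks. This suggests a question. Second moments cannot separate two shocks that drive the same disturbance, but can they reveal the span?

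We give conditions under which they reveal the span and the structural equations as well, which removes both problems. The economy has $n$ observed variables and $n$ equations with unknown leads and unknown rational distributed lags. Each equation has a disturbance, or *wedge*, about which agents receive news. We assume determinacy and that news about different wedges is uncorrelated. We also assume a relevance condition, which asks that expectational errors respond to the shocks of several wedges. The evidence is the covariance matrix of forecast revisions across variables and horizons.

Theorem 3.1 shows that little news is needed. Take any such economy with at most one lead per equation and at least two shocks per wedge. For generic news profiles, it is the unique model with the fewest leads that fits the evidence, up to the order and scalar filtering of its equations. With four shocks per wedge it is unique among all models with at most one lead per equation. The theorem also covers longer leads, and its thresholds depend neither on $n$ nor on the lags. Theorem 3.2 replaces genericity by an explicit distance between the news structures of any two wedges. When these distances and the numbers of shocks are infinite, no bound on leads is needed.

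Suppose the policymaker can then say which of the $n$ recovered equations is the policy rule. The entire set of implementable paths is identified, even if history contains only two policy shocks (Corollary 4.1). In a finite-order model, a plug-in rule attains regret $O_p(1/T)$ against the full commitment optimum at almost every parameter (Proposition 4.1).

The paper relates to three strands of literature. The first concerns statistical identification of SVARs. The closest work is Adams and Barrett (2023), and the idea that forecasts and uncorrelated news can identify structural shocks is theirs. In their baseline model each disturbance is a surprise plus a news term received one period earlier. They recover the responses to these shocks and use them to estimate counterfactual rules. Here the number of shocks and the timing of news are unknown. We recover the equations, and with them the exact effects of announcements outside the span of the historical shocks. The distance in Theorem 3.2 plays the role of distinct variance ratios in Rigobon (2003) and of non-Gaussianity in Comon (1994). Our shocks may be homoskedastic and Gaussian.

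The second strand concerns counterfactuals robust to the Lucas critique. McKay and Wolf (2023), Barnichon and Mesters (2023), and Montiel Olea, Plagborg-Møller and Wolf (2026) take identified policy shocks as given. They reach the commitment optimum when those shocks span the relevant instrument paths. Barnichon and Mesters (2020) and Beraja (2023) recover structural equations using identified shocks or restrictions on coefficients. We use neither, and rely instead on a complete system with uncorrelated news.

The third strand concerns identification of rational expectations models. Sims (1980) argued that unknown lags and expectations undermine conventional restrictions. Al-Sadoon and Zwiernik (2019) show that forward dependence is not identified from the spectrum of the model's variables without further restrictions. Our results exploit economies with more shocks than equations, in which forecasts reveal the additional shocks.

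Section 2 sets out the model, Section 3 states the identification results and their limits, and Section 4 applies them to policy choice. The appendix contains all proofs.

## 2 The framework

### 2.1 The structural model

The vector $y_t\in\mathbb R^n$ contains the instrument and the other macroeconomic variables. It satisfies
$$
\sum_{k\ge-\ell_j}H_{j,k}\,\mathbb E_t\,y_{t-k}=w_{j,t},\qquad w_{j,t}=\sum_{s\ge0}V_{j,s}\,\varepsilon_{t-s},\qquad j=1,\dots,n. \tag{1}
$$
The shocks $\varepsilon_t$ are i.i.d. with mean zero and identity covariance, and agents observe their history. There are $q\le\infty$ shocks, and $\mathcal E$ denotes the Euclidean or Hilbert space of shock loadings. We identify rows and columns when taking spans.

Write $H_j(z)=\sum_kH_{j,k}z^k$ and stack these rows into $H(z)$. We call an $n\times n$ matrix *admissible* if it is real rational with no pole in the closed unit disk except possibly at zero. We take $H$ to be admissible. The number of leads $\ell_j\ge0$ is the order of the pole of $H_j$ at zero, and $\ell(H)=\sum_j\ell_j$.

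The *news profile* of wedge $j$ is $V_j(z)=\sum_sV_{j,s}z^s$, where $\sum_s\|V_{j,s}\|^2<\infty$. Let $B_j\subseteq\mathcal E$ be the closed span of its coefficients. Then $m_j=\dim B_j$ is the number of shocks that drive wedge $j$. We discard shocks that move no wedge.

Let $\mathcal S^n$ be the space of square-summable paths $(y_0,y_1,\dots)$ in $\mathbb R^n$. Define the Toeplitz operator $(T_Hy)_s=\sum_{k\le s}H_ky_{s-k}$ for $s\ge0$.

**Assumption 1 (Determinacy).** $T_H$ is invertible on $\mathcal S^n$.

**Assumption 2 (Uncorrelated news).** The spaces $B_1,\dots,B_n$ are mutually orthogonal, so that $\mathcal E=B_1\oplus\dots\oplus B_n$.

Both are maintained throughout. Assumption 1 is the usual condition for a unique stationary solution (Onatski, 2006). That solution is $y_t=\sum_sC_s\varepsilon_{t-s}$, where $C=T_H^{-1}V$ column by column. Assumption 2 is the usual specification in DSGE models with news, such as Schmitt-Grohé and Uribe (2012).

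### 2.2 Forecast revisions and observational equivalence

The date-$t$ revision of the forecast of $y_{t+s}$ is $C_s\varepsilon_t$. The econometrician knows the covariances of these revisions,
$$
K_{s,u}=C_sC_u',\qquad s,u\ge0 .
$$
They can be computed from agents' forecasts. They are also a function of the reduced form of any invertible VAR that contains $y_t$ and whose innovations span $\varepsilon_t$.

Any admissible $\tilde H$ defines wedges through the left side of (1). Their profiles are $\tilde V=T_{\tilde H}C$, with spans $\tilde B_j$.

**Definition 2.1.** An admissible $\tilde H$ is a *rationalization* if $T_{\tilde H}$ is invertible and $\tilde B_1,\dots,\tilde B_n$ are mutually orthogonal. It is *equivalent* to $H$ if, after reordering its rows,
$$
\tilde B_j=B_j,\qquad \tilde H_j=\varphi_jH_j,\qquad T_{\tilde H_j}=T_{\varphi_j}T_{H_j}\qquad(j=1,\dots,n)
$$
for scalar rational functions $\varphi_j$ with $T_{\varphi_j}$ invertible.

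The orthogonality requirement says that the cross-equation blocks of $T_{\tilde H}KT_{\tilde H}'$ vanish, so it depends only on $K$. Hence every economy that satisfies Assumptions 1–2 and generates the same $K$ supplies a rationalization, whatever its shocks and profiles.

### 2.3 Policy counterfactuals

Let equation 1 be the policy rule, so that $B_1$ is the span of the policy shocks. An announcement can change the expected path of the economy by any element of
$$
\mathcal M=\{y\in\mathcal S^n:\ T_{H_j}y=0\ \text{ for }j=2,\dots,n\}.
$$
This space is infinite-dimensional. The responses to the historical policy shocks span a subspace of dimension $m_1$.

## 3 Identification from forecast revisions

### 3.1 Expectational errors and relevance

Replacing expectations by realizations in equation $j$ gives a residual with generating function
$$
R_j(z)=H_j(z)C(z)=V_j(z)+a_j(z),\qquad a_j(z)=\sum_{s=1}^{\ell_j}a_{j,s}z^{-s}. \tag{2}
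$$
The term $a_j$ is the expectational error. With one lead, $a_{j,1}=H_{j,-1}C_0$. Let $A_j$ be the span of the projections of $a_{j,1},\dots,a_{j,\ell_j}$ on $B_j^\perp$. It records how this error loads on the shocks of the other wedges.

**Assumption 3 (Relevance).** For every $j$, (a) $\dim A_j=\ell_j$, and (b) $(A_1+\dots+A_n)\cap B_j=\{0\}$.

Part (a) says that other wedges move the expectational terms of equation $j$. Part (b) says that no nonzero combination of these cross-loadings is confined to one wedge. Both hold trivially when there are no leads.

**Example 3.1 (New Keynesian model).** Let $\psi>1$, $\gamma>0$, $0<\beta<1$, and
$$
i_t=\psi\pi_t+w_{1,t},\qquad x_t=\mathbb E_tx_{t+1}-i_t+\mathbb E_t\pi_{t+1}+w_{2,t},\qquad \pi_t=\beta\mathbb E_t\pi_{t+1}+\gamma x_t+w_{3,t}.
$$
Assumption 1 holds. Assumption 3 holds whenever the shocks of each wedge include a purely transitory surprise. It also holds for almost every profile in the sense of Theorem 3.1 below. For almost every polynomial profile of a given degree with all $m_j\ge2$, the vector $y_t$ is a block of a finite-order invertible SVAR of the kind KM study.

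### 3.2 A few shocks per wedge

Fix finite $m_1,\dots,m_n$, and let the $B_j$ be the corresponding coordinate blocks of $\mathbb R^q$. Fix arbitrary baseline profiles $V_j^0$ with coefficients in $B_j$, possibly zero, and an integer $\delta\ge nq+\ell(H)$. Consider the profiles
$$
V_j=V_j^0+P_j, \tag{3}
$$
where $P_j$ is a polynomial of degree at most $\delta$ with coefficients in $B_j$. "Generic" will mean for Lebesgue-almost every $P=(P_1,\dots,P_n)$. This is prevalence in the sense of Hunt, Sauer and Yorke (1992).

**Theorem 3.1 (Generic identification).** *Fix any admissible $H$ satisfying Assumption 1 and an integer $\lambda\ge\max_j\ell_j$. There is a null set such that the following hold for every $P$ outside it at which Assumption 3 is satisfied.*

*(i) If $m_j\ge\max(2,\lambda+1)$ for all $j$, every rationalization with $\ell(\tilde H)\le\ell(H)$ is equivalent to $H$.*

*(ii) If $m_j\ge2\lambda+2$ for all $j$, every rationalization with at most $\lambda$ leads in each equation is equivalent to $H$.*

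Genericity is required only of the true news profiles. A competing model may have any lags, any profiles and any allocation of shocks to wedges.

**Outline of the proof.** The residual of true equation $j$ loads on $m_j+\ell_j$ shocks, so the true residuals have a total count of $q+\ell(H)$. Orthogonality limits the total count of a rationalization to $q+\ell(\tilde H)$. Each of its residuals is a filtered combination of true ones. Generically, each additional equation in a combination allows the filters to cancel only one shock, while it brings in at least two. Mixing equations therefore exceeds the limit. A trace identity then separates each wedge from its expectational error.

### 3.3 News at many horizons

A generic result is silent about any particular specification. We next give an explicit condition, which also allows infinitely many shocks.

The news structure of wedge $j$ is summarized by the kernel $D_j(z,w)=V_j(z)V_j(w)'$. The *rank* of a kernel is the least number of terms, possibly infinite, in a representation $\sum_if_i(z)g_i(w)$ by meromorphic functions on the unit disk. For an analytic kernel it equals the rank of the array of Taylor coefficients, since both equal the dimension of the span of its sections. In particular $\operatorname{rank}D_j=m_j$. Define the *news distance*
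$$
\kappa_{ij}=\min_{f,g}\ \operatorname{rank}\big[D_i(z,w)-f(z)D_j(z,w)g(w)\big],
$$
where $f$ and $g$ range over nonzero rational functions.

**Theorem 3.2 (Identification from distinct news).** *Suppose Assumption 3 holds. Let $\tilde H$ be a rationalization and put $r=\ell(H)+\ell(\tilde H)$. If $m_j>2r$ for all $j$ and $\kappa_{ij}>4r$ for all $i\ne j$, then $\tilde H$ is equivalent to $H$.*

Among backward-looking models $r=0$. The condition is then simply that each wedge is nonzero and no two kernels agree up to filters.

The distance is easy to bound in the usual specification with a separate shock at each horizon,
$$
w_{j,t}=f_j(L)\sum_{s\ge0}\sigma_{j,s}\,\varepsilon^{j,s}_{t-s}. \tag{4}
$$
Here $f_j$ is a nonzero stable rational filter and $\sum_s\sigma_{j,s}^2<\infty$. Set $\sigma_{j,s}=0$ for $s<0$, and let
$$
h_{ij}=\min_{c\ne0,\ b\in\mathbb Z}\#\{s\in\mathbb Z:\ \sigma_{i,s}^2\ne c\,\sigma_{j,s+b}^2\}.
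$$

**Proposition 3.1 (Term structures of news).** *Under (4), $\kappa_{ij}\ge\min(m_i,m_j,h_{ij})$. In particular, suppose that Assumption 3 holds, that $\sigma_{j,s}^2>0$ for all $j$ and $s\ge0$, and that no two variance sequences are eventually proportional up to a shift. Then every rationalization is equivalent to $H$.*

For instance, take Example 3.1 with $f_j=1$ and $\sigma_{j,s}^2=\rho_j^s$ for distinct $\rho_j\in(0,1)$. Its three equations are identified among all admissible models that satisfy Assumptions 1–2.

### 3.4 Limits of the results

**Proposition 3.2 (Failures of identification).**

*(i) (No news.) Suppose $q=n\ge2$ and $C$ is rational and invertible on the closed unit disk. For every orthogonal $Q$ and every $F$ with spectral radius below one, $(I-F/z)Q'C(z)^{-1}$ is a rationalization. Even among rationalizations with at most one lead in total, the policy span is an arbitrary line and the impact effect of an announcement is unbounded.*

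*(ii) (Identical news.) If $D_i=cD_j\ne0$ for some $i\ne j$ and $c>0$, there is a continuum of inequivalent rationalizations.*

*(iii) (Two forward-looking equations.) Suppose $n=2$, $q<\infty$, $V$ is rational, and $\ell_j=\dim A_j=1$ for both $j$. Then there is a continuum of inequivalent rationalizations with one lead per equation.*

Part (i) is the classical identification failure, and shows that one shock per wedge is not enough in Theorem 3.1. Part (ii) shows that some difference in news is necessary. Part (iii) shows that Assumption 3(b) cannot be dropped from Theorem 3.1, however many shocks there are.

We do not claim that the other numerical thresholds are sharp. Forward-looking models of the form (4) with only a few horizons may lie in the null set of Theorem 3.1 and below the threshold of Theorem 3.2.

## 4 Policy choice

### 4.1 Identification of the decision problem

Equations are recovered up to order, so one of the $n$ must be labeled as the policy rule. It suffices, for example, to know that the rule is the only equation with $A_j=\{0\}$.

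**Corollary 4.1 (Policy counterfactuals).** *Under the hypotheses of Theorem 3.1 or 3.2, consider the rationalizations covered by that theorem, with the policy equation labeled. They all imply the same:*

*(i) policy span $B_1$ and implementable set $\mathcal M$;*

*(ii) square-summable equilibrium responses to non-policy shocks under any new linear rule $\mathbb E_tG(L)y_t=0$, with $G$ a row of an admissible matrix;*

*(iii) optimal paths under commitment, for any baseline forecast and any loss defined on expected paths.*

*If $y_t$ is a block of an invertible SVAR whose innovations span $\varepsilon_t$, they also imply the same forward guidance loss of KM, whenever that loss is defined with $m_1$ policy shocks.*

In that case there is no identification uncertainty left for KM's robust Bayes rule to guard against, and the policymaker can evaluate announcements beyond the $m_1$ historical directions.

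### 4.2 A plug-in target criterion

Let $b\in\mathcal S^n$ be the baseline forecast and $y^*\in\mathcal S^n$ the target. The loss is $\langle y-y^*,W(y-y^*)\rangle$, where $W$ is bounded and symmetric with $W\succeq cI$ for some $c>0$. Write $\Pi_X$ for the orthogonal projection on $X$. The oracle path $y^o$ is the unique element of $b+\mathcal M$ with $\Pi_{\mathcal M}W(y^o-y^*)=0$. Regret is the loss in excess of the oracle's.

Following the idea of a target criterion (Giannoni and Woodford, 2017), the policymaker estimates $\mathcal M$ and commits to setting the instrument so that the expected path satisfies
$$
\Pi_{\hat{\mathcal M}}W(y-y^*)=0. \tag{5}
$$

For estimation we use a finite-order model. Let $H(z)=\sum_{k=-1}^pH_kz^k$ with the first row of $H_{-1}$ equal to zero. Let $V=P$ as in (3), with all $m_j\ge2$ and $\delta\ge nq+n-1$. The parameter $\theta$ collects all free coefficients of $H$ and $P$.

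Let $\mathcal O$ be a connected open set of parameters on which Assumption 1 holds everywhere and Assumption 3 almost everywhere. Let $\Theta\subset\mathcal O$ be compact, and write $K^S(\theta)=(K_{s,u})_{s,u\le S}$.

**Proposition 4.1 (Regret of the plug-in criterion).** *There is a finite $S$ such that the following holds for almost every $\theta\in\Theta$. Suppose $\hat K-K^S(\theta)=O_p(T^{-1/2})$ in a sample of size $T$. Let $\hat\theta$ minimize $\|\hat K-K^S(\cdot)\|$ over $\Theta$, and put $\hat{\mathcal M}=\mathcal M(\hat\theta)$. With probability tending to one, exactly one path in $b+\mathcal M$ satisfies (5), and its regret is $O_p(1/T)$.*

The rate is pointwise in $\theta$. We make no claim of uniformity near the exceptional set.

## 5 Conclusion

When agents receive several kinds of news about each disturbance, the economy has more shocks than equations. A true equation then stands out because its residual involves few of them. Under determinacy, uncorrelated news, relevance, and generic or sufficiently distinct profiles, this identifies the equations within the classes of Theorems 3.1 and 3.2. Labeling the policy equation then identifies the policy counterfactuals.

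The results require rational forecasts and a complete system in which every variable is observed and every equation has a wedge. Latent endogenous variables, correlated wedges and decisions under weak identification remain open.

## A Proofs and additional lemmas

### A.1 Lemmas and proofs for Section 3

**Conventions.** For an $\mathcal E$-valued function $f$ that is meromorphic on the unit disk, define
$$
\operatorname{supp}f=\{e\in\mathcal E:\ f(z)e\equiv0\}^\perp .
$$
This is the closed span of the Laurent coefficients of $f$ at zero. It is unchanged when $f$ is multiplied by a nonzero scalar rational function. Its dimension is the analogue of the rank weight in coding theory (Gabidulin, 1985). By (2),
$$
U_j:=\operatorname{supp}R_j=B_j\oplus A_j,\qquad \dim A_j\le\ell_j .
$$
Tildes denote the same objects for a rationalization. For $J\subseteq\{1,\dots,n\}$, write $B_J=\bigoplus_{j\in J}B_j$ and $m_J=\dim B_J$. A matrix is *monomial* if each row and each column has exactly one nonzero entry.

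**Lemma A.1 (Residuals of a rationalization).** *If $\tilde H$ is a rationalization, then $\Phi=\tilde HH^{-1}$ is an invertible rational matrix, $\tilde R=\Phi R$, and $\mathcal E=\bigoplus_k\tilde B_k$.*

*Proof.* If $\det H\equiv0$, some nonzero polynomial vector $y$ satisfies $Hy\equiv0$. Then $T_Hy=0$, contradicting Assumption 1. The same argument applies to $\tilde H$. Thus $\Phi$ is invertible, and $\tilde R=\tilde HC=\Phi R$.

If $e$ is orthogonal to every $\tilde B_k$, then $T_{\tilde H}Ce=0$. Hence $Ce=0$, so $Ve=0$ and $e=0$. ∎

**Lemma A.2 (Separating wedges from expectational errors).** *Under Assumption 3, a rationalization with monomial $\Phi$ is equivalent to $H$.*

*Proof.* Reorder the rows so that $\Phi=\operatorname{diag}(\varphi_1,\dots,\varphi_n)$.

*The spans.* Since $\tilde R_j=\varphi_jR_j$, we have $\tilde U_j=U_j$. Therefore
$$
\Pi_{\tilde B_j}+\Pi_{\tilde A_j}=\Pi_{B_j}+\Pi_{A_j}.
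$$
Sum over $j$. The $\Pi_{B_j}$ add up to the identity, and so do the $\Pi_{\tilde B_j}$. Hence
$$
\sum_j\Pi_{\tilde A_j}=\sum_j\Pi_{A_j}. \tag{6}
$$
The range of a finite sum of finite-rank orthogonal projections is the sum of their ranges. So $\tilde A_j\subseteq A\cap U_j$, where $A=\sum_iA_i$.

If $u=u_B+u_A\in A$ with $u_B\in B_j$ and $u_A\in A_j$, then $u_B\in A\cap B_j=\{0\}$. Thus $A\cap U_j=A_j$, and $\tilde A_j\subseteq A_j$. Taking traces in (6) gives $\sum_j\dim\tilde A_j=\sum_j\dim A_j$. It follows that $\tilde A_j=A_j$ and $\tilde B_j=B_j$.

*The filters.* Suppose first that $\ell_j\ge1$. By Assumption 3(a) there is $e\in A_j$ with $a_j(z)e=z^{-1}$. Since $e\perp B_j=\tilde B_j$,
$$
\varphi_j(z)z^{-1}=\tilde R_j(z)e=\tilde a_j(z)e .
$$
So $\varphi_j$ is a polynomial in $1/z$. It maps strictly negative powers to strictly negative powers, which gives $T_{\varphi_jH_j}=T_{\varphi_j}T_{H_j}$.

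Suppose next that $\ell_j=0$. Then $T_{H_j}$ is multiplication by $H_j$, and it is onto. If $H_j(\zeta)=0$ for some $|\zeta|\le1$, solving $H_jy=1$ would give $1/(z-\zeta)$ a square-summable power series, which is impossible. Thus $H_j$ has no zero in the closed disk. Consequently $\varphi_j$ has no pole there except possibly at zero, and $T_{\varphi_j}$ is bounded. Again $T_{\varphi_jH_j}=T_{\varphi_j}T_{H_j}$.

Finally, $\operatorname{diag}(T_{\varphi_j})=T_{\tilde H}T_H^{-1}$ is invertible, so each $T_{\varphi_j}$ is invertible. ∎

The next lemma is the main step. It applies simultaneously to filters of every degree.

**Lemma A.3 (Mixed residuals load on many shocks).** *In the setting (3), almost every $P$ has the following properties. The coefficients of each $V_j$ span $B_j$. Moreover, let $\varphi$ be any nonzero rational row vector, $J=\{j:\varphi_j\not\equiv0\}$ and $U=\operatorname{supp}(\varphi R)$. Then:*

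*(a) $\dim(U\cap B_J)\ge m_J-|J|+1$;*

*(b) if $|J|=2$, $U\subseteq B_J$, and $A_j\not\subseteq B_J$ for some $j\in J$, then $U=B_J$.*

*Proof.* The first property fails only on a proper algebraic set, because $\delta+1\ge m_j$. Put $M=nq+1$, and let $N$ be the dimension of the space of perturbations $P$.

*Step 1: perturbations that preserve expectational errors.* The matrix $a(z)$ is the negative-power part of $H\,T_H^{-1}V$, so it is affine in $P$. Consider a shock in block $j$. Its column of $a$ depends on $P$ only through the scalar polynomial attached to that shock, by a linear map $L_j$ into $\mathbb R^{\ell(H)}$. Hence
$$
\dim\ker L_j\ge\delta+1-\ell(H)\ge M .
$$
Choose $M$ linearly independent polynomials in $\ker L_j$. The determinant of their values at $\mathbf z=(z_1,\dots,z_M)$ is a nonzero polynomial in $\mathbf z$. Let $\Omega\subset(0,1)^M$ be the set of full measure on which all $n$ determinants are nonzero.

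For $\mathbf z\in\Omega$ we can therefore perturb $P$, leaving $a$ unchanged, so as to move each $V_j(z_s)$ by an arbitrary vector of $B_j$, independently across $j$ and $s$.

*Step 2: a null set.* Fix $J$ and $j_0\in J$. Let $Z$ range over real $q\times|J|$ matrices. Let $x_1,\dots,x_M$ range over rows in $\mathbb R^n$ that vanish outside $J$ and have entry $j_0$ equal to one. Define the smooth map
$$
\Gamma(\mathbf z,P,Z,x)=\big(x_sR(z_s)Z\big)_{s=1}^M\in\mathbb R^{M|J|},\qquad \mathbf z\in(0,1)^M .
$$
Call a zero of $\Gamma$ *regular* if the derivative there is onto. The regular zeros form a manifold of dimension
$$
M+N+q|J|+M(|J|-1)-M|J|=N+q|J|<N+M .
$$
Its projection on the $(\mathbf z,P)$ coordinates is therefore null. By Fubini's theorem, for almost every $P$ only a null set of $\mathbf z$ can be completed to a regular zero. Fix a $P$ with this property for all of the finitely many pairs $(J,j_0)$.

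*Step 3: proof of (a).* Suppose (a) fails for some $\varphi$. The projection of $U^\perp$ on $B_J$ has dimension $m_J-\dim(U\cap B_J)\ge|J|$. Choose $Z$ with columns in $U^\perp$ whose projections on $B_J$ are linearly independent.

For almost every $\mathbf z\in\Omega$, the values $\varphi_j(z_s)$ with $j\in J$ are finite and nonzero. Setting $x_s=\varphi(z_s)/\varphi_{j_0}(z_s)$ gives a zero of $\Gamma$. The perturbations of Step 1 move each $x_sR(z_s)$ by an arbitrary vector of $B_J$. They therefore move each $x_sR(z_s)Z$ arbitrarily, so the zero is regular. This contradicts Step 2.

*Step 4: proof of (b).* Suppose (b) fails with $J=\{i,j\}$, and take $j_0=j$. Since $U\subsetneq B_J$, there is a nonzero $e\in B_J\cap U^\perp$. Since $A_j\not\subseteq B_J$, there is $\bar e\in B_J^\perp\subseteq U^\perp$ with $a_j(z)\bar e\not\equiv0$. From
$$
0\equiv\varphi R\bar e=\varphi_ia_i\bar e+\varphi_ja_j\bar e
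$$
we also get $a_i(z)\bar e\not\equiv0$.

Take $Z=(e,\bar e)$ and $x_s$ as in Step 3. This gives a zero of $\Gamma$ for almost every $\mathbf z\in\Omega$. The perturbations of Step 1 move the numbers $x_sR(z_s)e$ arbitrarily and leave the numbers $x_sR(z_s)\bar e$ fixed. The derivative of $x_sR(z_s)\bar e$ with respect to entry $i$ of $x_s$ is $a_i(z_s)\bar e$, which is nonzero for almost every $\mathbf z$. The derivative of $\Gamma$ in these directions is block triangular and onto. This again contradicts Step 2. ∎

**Proof of Theorem 3.1.** Take $P$ as in Lemma A.3, with Assumption 3 satisfied. Let $J_k=\{j:\Phi_{kj}\not\equiv0\}$, $\tilde d_k=\dim\tilde U_k$ and $m=\min_jm_j$. Since $\det\Phi\not\equiv0$, we can order the rows of $\tilde H$ so that $k\in J_k$ for every $k$. By Lemma A.2 it suffices to prove $J_k=\{k\}$ for every $k$.

*(i)* If $J_k=\{k\}$, then $\tilde d_k=m_k+\ell_k$. We claim that otherwise
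$$
\tilde d_k\ge m_k+\ell_k+1. \tag{7}
$$
Lemma A.3(a) gives $\tilde d_k\ge m_k+(|J_k|-1)(m-1)$. Since $m-1\ge\max(1,\ell_k)$, this proves (7) if $\ell_k=0$ or $|J_k|\ge3$.

It remains to consider $J_k=\{i,k\}$ with $\ell_k\ge1$. By Assumption 3, $A_k$ is nonzero and meets $B_i$ only at zero. It is also orthogonal to $B_k$, so $A_k\not\subseteq B_{J_k}$. If $\tilde U_k\subseteq B_{J_k}$, Lemma A.3(b) gives $\tilde d_k=m_i+m_k$. If not, $\tilde d_k$ exceeds $\dim(\tilde U_k\cap B_{J_k})$, and Lemma A.3(a) gives $\tilde d_k\ge m_i+m_k$. As $m_i\ge\ell_k+1$, (7) follows in both cases.

By Lemma A.1, $\sum_k\dim\tilde B_k=q$. Summing over $k$ yields
$$
q+\ell(\tilde H)\ \ge\ \sum_k\tilde d_k\ \ge\ q+\ell(H)+\#\{k:|J_k|\ge2\}.
$$
If $\ell(\tilde H)\le\ell(H)$, the last set is empty.

*(ii)* Form the bipartite graph that joins row $k$ to column $j$ when $j\in J_k$. It contains every edge $(k,k)$. So each connected component consists of the rows and columns with indices in some set $I$. Suppose a component has $\nu=|I|\ge2$. Being connected, it has at least $2\nu-1$ edges, of which at least $\nu-1$ are off the diagonal.

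Put $c_k=\tilde d_k-\dim(\tilde U_k\cap B_{J_k})$. Lemma A.3(a) and $\dim\tilde A_k\le\lambda$ give
$$
\dim\tilde B_k\ \ge\ c_k+\sum_{j\in J_k}(m_j-1)+1-\lambda .
$$
The spaces $\tilde B_k$ with $k\in I$ are orthogonal and lie in $\sum_{k\in I}\tilde U_k$. That sum has dimension at most $m_I+\sum_{k\in I}c_k$. Summing over $k\in I$ and canceling the $c_k$,
$$
m_I\ \ge\ (m_I-\nu)+(\nu-1)(m-1)+\nu(1-\lambda).
$$
Thus $(\nu-1)(m-1)\le\lambda\nu\le2\lambda(\nu-1)$. This gives $m\le2\lambda+1$, contrary to the hypothesis. Every component therefore has $\nu=1$. ∎

**Proof of Theorem 3.2.** Put $\Psi=\Phi^{-1}$ and
$$
\Delta=\tilde V-\Phi V=\Phi a-\tilde a .
$$
The rows of $\Delta$ and of $\Psi\Delta$ take values in the span of the coefficients of the $a_j$ and $\tilde a_k$. That span has dimension at most $r$.

We compute $\tilde V_k(z)V_j(w)'$ in two ways. First use $\tilde V=\Phi V+\Delta$ and the orthogonality of the $B_j$. Then use $V=\Psi(\tilde V-\Delta)$ and the orthogonality of the $\tilde B_k$. This gives
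$$
\Phi_{kj}(z)D_j(z,w)+\Delta_k(z)V_j(w)'=\tilde D_k(z,w)\Psi_{jk}(w)-\tilde V_k(z)(\Psi\Delta)_j(w)' .
$$
Consequently the kernel
$$
N_{kj}(z,w)=\Phi_{kj}(z)D_j(z,w)-\tilde D_k(z,w)\Psi_{jk}(w)
$$
has rank at most $2r$. Since $\operatorname{rank}D_j>2r$, it follows that $\Phi_{kj}\not\equiv0$ implies $\Psi_{jk}\not\equiv0$.

Suppose row $k$ of $\Phi$ has nonzero entries in columns $i\ne j$. Eliminating $\tilde D_k$,
$$
\frac{N_{ki}(z,w)}{\Psi_{ik}(w)}-\frac{N_{kj}(z,w)}{\Psi_{jk}(w)}=\frac{\Phi_{ki}(z)D_i(z,w)}{\Psi_{ik}(w)}-\frac{\Phi_{kj}(z)D_j(z,w)}{\Psi_{jk}(w)} .
$$
The left side has rank at most $4r$. Multiplying by $\Psi_{ik}(w)/\Phi_{ki}(z)$ shows that $\kappa_{ij}\le4r$, a contradiction. So each row of the invertible matrix $\Phi$ has exactly one nonzero entry, and Lemma A.2 applies. ∎

**Proof of Proposition 3.1.** Under (4), $D_j(z,w)=f_j(z)f_j(w)d_j(zw)$ with $d_j(u)=\sum_s\sigma_{j,s}^2u^s$. After clearing denominators, it suffices to bound the rank of
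$$
p_1(z)p_2(w)d_i(zw)-p_3(z)p_4(w)d_j(zw)
$$
for nonzero polynomials $p_1,\dots,p_4$.

Consider the coefficient of $z^sw^u$, and let $\operatorname{ord}$ denote the order of vanishing at zero. In the first term the coefficient vanishes when $s-u>\deg p_1-\operatorname{ord}p_2$. On the diagonal where equality holds, the coefficients are a nonzero multiple of a shift of the sequence $(\sigma_{i,s}^2)$. The second term has a corresponding outermost diagonal.

Take the diagonal with the larger value of $s-u$. If the two diagonals differ, the kernel has $m_i$ or $m_j$ nonzero coefficients on it. If they coincide, it has at least $h_{ij}$. All coefficients beyond this diagonal vanish. The rows and columns through any finite set of these nonzero coefficients therefore form a triangular submatrix with nonzero diagonal. This proves the bound.

Under the further hypotheses, every $m_j$ and $h_{ij}$ is infinite. Theorem 3.2 then applies to every rationalization. ∎

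**Proof of Proposition 3.2.** *(i)* The operator $T_{\tilde H}=T_{I-F/z}T_{Q'C^{-1}}$ is a product of invertible operators. Also $\tilde V=Q'$, whose rows are orthogonal. The policy span is generated by the first column of $Q$.

Let $e_j$ denote the unit vectors. A unit policy wedge announced one period ahead gives the path $C(z)Q(Fe_1+ze_1)$. For $F=\tau e_2e_1'$ there is at most one lead in total. The impact effect is $\tau C_0Qe_2$, where $\tau$ is any real number.

*(ii)* Rescale equation $j$ so that $c=1$, and rotate equations $i$ and $j$ by an angle $\alpha$. Determinacy is preserved. The two new wedges have cross kernel $\sin\alpha\cos\alpha\,(D_j-D_i)=0$, and they remain orthogonal to the others. Distinct $\alpha\in(0,\pi/4)$ give rows that are not proportional, and hence inequivalent rationalizations.

*(iii)* Let $u_1\in A_1\subseteq B_2$ and $u_2\in A_2\subseteq B_1$ be unit vectors. Then $zR_j(z)u_j$ is a nonzero constant $c_j$. Define
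$$
\tilde u_1=u_1\cos\alpha+u_2\sin\alpha,\qquad \tilde u_2=-u_1\sin\alpha+u_2\cos\alpha,\qquad \varphi_j(z)=\frac{c_j}{zR_j(z)\tilde u_j}.
$$
The functions $zR_j$ are rational and bounded on the closed disk. So $\varphi_j\to1$ uniformly there as $\alpha\to0$. For small $\alpha$, the matrix $\tilde H=\operatorname{diag}(\varphi_1,\varphi_2)H$ is therefore admissible, has one lead per equation, and has $T_{\tilde H}$ invertible.

Since $\tilde R_j\tilde u_j=c_j/z$, we have $\tilde B_j\subseteq U_j\cap\tilde u_j^\perp$. That is,
$$
\tilde B_1\subseteq(B_1\cap u_2^\perp)\oplus\mathbb R\tilde u_2,\qquad \tilde B_2\subseteq(B_2\cap u_1^\perp)\oplus\mathbb R\tilde u_1 .
$$
The right sides are orthogonal, so $\tilde H$ is a rationalization. By Lemma A.1 both inclusions are equalities. The spans therefore vary with $\alpha$. ∎

**Verification of Example 3.1.** Write $H(z)=H_0(I-F/z)$. The nonzero eigenvalues of $F$ are the roots of
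$$
(1+\gamma\psi)\mu^2-(1+\beta+\gamma)\mu+\beta .
$$
This polynomial is positive at $\pm1$, and the product of its roots lies in $(0,1)$. Both roots are therefore inside the unit circle, and Assumption 1 holds.

The impact responses to transitory surprises $(w_1,w_2,w_3)$ satisfy
$$
x+\pi=\frac{(1+\gamma)(w_2-w_1)+(1-\psi)w_3}{1+\gamma\psi},\qquad \pi=\frac{\gamma(w_2-w_1)+w_3}{1+\gamma\psi}.
$$
Up to scale, these are the expectational errors of equations 2 and 3. So $A_2$ is spanned by a vector with nonzero components in $B_1$ and $B_3$, and $A_3$ by a vector with nonzero components in $B_1$ and $B_2$. Any nontrivial combination of the two has nonzero components in at least two blocks. This gives Assumption 3. Under (3), these four components are nonconstant affine functions of $P$, so they are nonzero almost everywhere.

For polynomial profiles, $C$ is polynomial. Form two $3\times3$ submatrices of $C$, one from the first shock of each wedge and one from the second. Their determinants depend on disjoint sets of coefficients, and each is a nonzero constant at some profile. Almost surely, then, the first has finitely many roots and the second vanishes at none of them. Thus $C(z)$ has full row rank at every complex $z$. By the Smith form, it can be completed to a square polynomial matrix with a polynomial inverse. That inverse defines a finite-order invertible SVAR containing $y_t$. ∎

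### A.2 Proofs for Section 4

**Proof of Corollary 4.1.** Equivalence preserves each $B_j$ and each $\ker T_{H_j}$, which gives (i). Under the new rule, the responses to a non-policy shock $e$ are the paths $y\in Ce+\mathcal M$ with $T_Gy=0$, which gives (ii). The feasible set under commitment is $b+\mathcal M$, which gives (iii).

In the SVAR, $B_1$ corresponds to the span of the policy columns of the rotation matrix. By Propositions 4.4 and 5.3 of KM, their forward guidance loss depends on the rotation only through that span. ∎

**Proof of Proposition 4.1.** Write $\tau(\theta)=\Pi_{\mathcal M(\theta)}$. If $X$ stacks $T_{H_2},\dots,T_{H_n}$, then $X$ is onto and $\tau=I-X'(XX')^{-1}X$. Both $\tau$ and $K^S$ are therefore real analytic on $\mathcal O$.

*Step 1: finitely many covariances suffice.* By (2), $C=H^{-1}(V+a)$. Its numerator and common denominator have degrees at most some $d$ that does not depend on $\theta$.

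Take two parameters, and multiply the difference of their kernels $C(z)C(w)'$ by the four denominators. The result is a polynomial of degree at most $2d$ in each variable. Its coefficients are linear in the differences of the $K_{s,u}$ with $s,u\le2d$. Hence $K^S$ determines $K$ for $S=2d$.

*Step 2: identification almost everywhere.* Let $\mathcal G$ be the set of $\theta\in\mathcal O$ such that $\tau(\bar\theta)=\tau(\theta)$ whenever $\bar\theta\in\mathcal O$ and $K^S(\bar\theta)=K^S(\theta)$. Its complement is the projection of a $\sigma$-compact set, so it is measurable.

Almost every $H$ has $\ell(H)=n-1$. Fix such an $H$, and a $P$ covered by Theorem 3.1(i). Any $\bar\theta$ with the same $K^S$ gives a rationalization with at most $n-1$ leads, which is then equivalent to $H$. Its first equation has no expectational error. It therefore corresponds to the only true equation with $A_j=\{0\}$, namely equation 1. So $\theta\in\mathcal G$. By Fubini's theorem, $\mathcal G$ has full measure.

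*Step 3: a Lipschitz bound.* Let $\varrho$ be the maximal rank of the derivative of $K^S$ on $\mathcal O$, and let $\mathcal C$ be the set where the rank is smaller. By analyticity and connectedness, $\mathcal C$ is null.

We use the following form of Sard's theorem (Federer, 1969, Theorem 3.4.3): under a smooth map, the image of the set where the derivative has rank below $\varrho$ has zero $\varrho$-dimensional Hausdorff measure. Outside $\mathcal C$, the map $K^S$ is locally a submersion onto a $\varrho$-dimensional manifold. Hence the preimage of $K^S(\mathcal C)$ is null. Fix $\theta\in\mathcal G\cap\Theta$ outside this preimage.

Consider any $\bar\theta\in\Theta$ with $K^S(\bar\theta)=K^S(\theta)$. By the constant rank theorem, it has a neighborhood with product coordinates $(u,v)$ in which $K^S$ is a bi-Lipschitz function of $u$ alone. For almost every $u$ the slice meets $\mathcal G$, so $\tau(u,\cdot)$ is constant. By continuity this holds for every $u$. On a smaller neighborhood, therefore,
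$$
\|\tau(\vartheta)-\tau(\theta)\|\le c_\theta\,\|K^S(\vartheta)-K^S(\theta)\|. \tag{8}
$$
Finitely many such neighborhoods cover the compact set of these $\bar\theta$. On the rest of $\Theta$, the norm on the right of (8) is bounded away from zero and the left side is at most one. So (8) holds on all of $\Theta$ after enlarging $c_\theta$.

The definition of $\hat\theta$ gives $\|K^S(\hat\theta)-K^S(\theta)\|\le2\|\hat K-K^S(\theta)\|$. Writing $\hat\tau=\tau(\hat\theta)$ and $\tau=\tau(\theta)$, we obtain $\|\hat\tau-\tau\|=O_p(T^{-1/2})$.

*Step 4: regret.* If $\|\hat\tau-\tau\|<1$, then $\tau$ is injective on the range of $\hat\tau$. Write $y=y^o+x$ with $x\in\mathcal M$. Criterion (5) is then equivalent to
$$
\tau\hat\tau Wx=-\tau(\hat\tau-\tau)W(y^o-y^*).
$$
On $\mathcal M$, the operator $\tau W$ is invertible and differs from $\tau\hat\tau W$ by at most $\|\hat\tau-\tau\|\,\|W\|$. With probability tending to one there is thus a unique solution, and $\|x\|=O_p(T^{-1/2})$. By the oracle's first-order condition, regret equals $\langle x,Wx\rangle=O_p(1/T)$. ∎
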